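\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\td}{\tilde d}
\newcommand{\EF}{E_{\mathrm F}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Price of Round Robin for Peak-Age Guarantees in Periodic Multi-Source Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized round robin (GRR) was proposed to make the peak-age violation probability of $n$ heterogeneous periodic sources decay exponentially in $n$. In this paper, we determine how much of the optimal decay rate any policy of this type can guarantee. Transmission times are i.i.d., light-tailed and unbounded, and age thresholds are at most two sampling periods. Let $\td$ be the least common multiple of the normalized periods. We consider policies that, like GRR, commit to a list of packets in each of $\td$ rounds, and we let them choose the lists adaptively and cut $R<\td$ of them short. For every set of periods, the worst-case ratio of the optimal decay rate to the best rate in this class is exactly $\td/(R+1)$. Without cuts, the loss can thus be exponential in the number $\eta$ of source groups. We also characterize the best decay rate of a fixed service order in every such system. When all thresholds equal two periods, the normalized periods are at most $d$, and the moment generating function diverges at a finite point, the worst-case loss of the best fixed order is $\Theta(d^{1-2^{1-\eta}})$ for fixed $\eta$. Finally, an example with FCFS queues shows that the loss is unbounded once one threshold may exceed two periods.
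\end{abstract}

\section{Introduction}
Monitoring and control applications need fresh information, and the age of information (AoI) \cite{Kaul12} is the standard measure of freshness. When the requirement is strict, the relevant quantity is the probability that the age exceeds a threshold. For a single periodic source, this probability was studied in \cite{Seo19,Champati21}.

With many sources, the violation probability also depends on scheduling. Lin, Huang and Hsu analyzed round robin (RR) for homogeneous sources in \cite{Lin22}. In \cite{Lin23}, they considered $\eta$ groups of sources with periods proportional to $1=d_1<\dots<d_\eta$. They proposed generalized round robin (GRR), which repeats an iteration of $\td=\operatorname{lcm}(d_1,\dots,d_\eta)$ rounds, and bounded the rate at which its violation probability decays in the number of sources. A randomized policy for a common period was analyzed in \cite{Lin25}, and cyclic schedules were optimized for average AoI in \cite{Akar24}. These works analyze or design particular policies. The study in \cite{Lin23} is restricted to RR-type policies from the outset, and the cost of that restriction is not known.

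Related questions arise in real-time systems, where cyclic tables \cite{Baker89} compete with the earliest-deadline-first (EDF) rule \cite{Liu73}. Feasibility under EDF is decided by comparing demand with time on each interval \cite{Baruah90}, and this idea has been used to bound deadline failure probabilities \cite{Bruggen21}. Large-deviations optimality of a delay-based rule was proved in \cite{Stolyar01}, in the regime of large thresholds. Our benchmark, the optimal rate over all policies, is a routine large-deviations form of the demand criterion, and we claim no novelty for it. The comparison of fixed orders with adaptive policies follows the notion of an adaptivity gap \cite{Dean08}. Policies with a limited amount of adaptivity were studied for the expected makespan in \cite{Sagnol21}.

In this work, we ask how far the guarantees of \cite{Lin23} can be improved without leaving the class of RR-type policies. To the best of our knowledge, the results below are the first to quantify the loss in decay rate for this whole class. Transmission times are i.i.d., light-tailed and unbounded. In the first three items, every threshold is at most two sampling periods, and both queueing disciplines of \cite{Lin23} are covered.
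\begin{enumerate}
\item We consider policies that choose a list at the start of each round and may cut $R<\td$ lists short per iteration. An explicit policy in this class always achieves a fraction $(R+1)/\td$ of the optimal decay rate. A lower bound on the violation probability shows that no larger fraction can be guaranteed, for any set of periods and any such distribution.
\item We characterize the best decay rate of a fixed service order and construct an order that attains it.
\item Suppose that all thresholds equal two periods, $d_\eta\le d$, and the moment generating function diverges at a finite point, as it does for exponential and geometric times. For fixed $\eta$, the best fixed order loses a worst-case factor $\Theta(d^{1-2^{1-\eta}})$. The exponent is $1/2$ for two groups, $3/4$ for three and $7/8$ for four. The proof uses the flatness theorem from the geometry of numbers.
\item With FCFS queues and one threshold slightly above two periods, the loss of a predetermined service sequence is unbounded, already for $(d_1,d_2)=(1,2)$.
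\end{enumerate}

Section~\ref{sec:model} gives the model and the policy classes. Sections~\ref{sec:round} and~\ref{sec:fixed} treat round-based policies and fixed orders. Section~\ref{sec:disc} discusses examples and longer thresholds, and Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $(x)^+=\max\{x,0\}$ and let $k\bmod d\in\{0,\dots,d-1\}$ be the remainder. The Euclidean norm of a vector $x$ is $|x|$. Logarithms are natural. In $o(n)$ terms, all parameters other than $n$ are fixed.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network model}
We use the model of \cite{Lin23}. There are $n$ sources in $\eta\ge2$ groups. Group $g$ has $n_g$ sources, with $n_g/n\to\alpha_g>0$. Each of them generates a packet at the times $0,d_gnb,2d_gnb,\dots$, where $b>0$ and $1=d_1<\dots<d_\eta$ are integers.

A base station (BS) sends one packet at a time and does not interrupt a transmission. Under infinite packet queueing (IPQ), the packets of each source are served first come first served (FCFS). Under single packet queueing (SPQ), a new packet replaces a waiting packet of the same source.

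Transmission times are independent copies of a random variable $V\ge0$ and are not known in advance. We assume that $V$ is unbounded and that $\Lambda(\theta)=\log\mathbb E[e^{\theta V}]$ is finite for some $\theta>0$. The mean of $V$ is $\mu$ and its variance is $\sigma^2$. Some results also require
\begin{equation}\label{eq:tail}
\Lambda(\theta)=\infty\quad\text{for some finite }\theta>0.
\end{equation}
Exponential, gamma and geometric distributions satisfy all these conditions.

\subsection{Age of information and problem formulation}
Group $g$ has the peak-age threshold $nx_g$. From now on, time is measured in units of $n$, so a transmission takes $V/n$. Put $y_g=x_g-d_gb$. Except in Proposition~\ref{prop:long}, we assume
\begin{equation}\label{eq:two}
0<y_g\le d_gb,\qquad\text{that is,}\qquad d_gb<x_g\le2d_gb .
\end{equation}

A packet of group $g$ that arrives at time $r$ has the \emph{deadline} $r+y_g$. It is \emph{late} if it is not delivered strictly before its deadline. Under the IPQ, a packet is late exactly when its peak age is at least the threshold. Under the SPQ, it is late exactly when the age of its source has reached the threshold as the deadline is approached. There we count late packets rather than peaks, since one peak can hide many missed updates.

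\begin{define}[Decay rate]
Let $P_n$ be the limit superior, as the time horizon grows, of the expected fraction of late packets. The decay rate of a policy is $\liminf_{n\to\infty}-\frac1n\log P_n$. The policy may depend on $n$ and on all parameters.
\end{define}
Under the IPQ, $P_n$ is within a factor $O(n)$ of the long-run violation fraction of \cite{Lin23} for the worst source, so the two have the same decay rate.

Time is divided into \emph{iterations} of length $T=\td b$. Each contains $M$ arrivals, where
\[
M/n\to\td\nu,\qquad \nu=\sum_g\alpha_g/d_g .
\]
By \eqref{eq:two}, all these packets are due by the end of the iteration. An iteration \emph{fails} if one of its packets is late. It is \emph{clean} if all earlier packets have left the system when it begins. Within an iteration, we measure time from its beginning.

\begin{define}[Round-based policy with $R$ cuts]\label{def:round}
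In each clean iteration, at least until a packet is late, the BS works in rounds $m=0,\dots,\td-1$. Round $m$ opens no earlier than $mb$ and no earlier than the close of round $m-1$. When it opens, the BS chooses an ordered list of waiting packets that arrived by time $mb$. The choice may be random and may depend on the whole past. The BS sends the list in order and may idle. The round is \emph{completed} if the whole list is sent. It is \emph{cut} if, between transmissions, the BS closes the round and leaves the rest of the list waiting. At most $R$ rounds per iteration are cut.
\end{define}

\begin{define}[Fixed-order policy]
At the beginning of each clean iteration, the BS chooses an order of its $M$ packets. It follows this order, possibly with idling, at least until a packet is late.
\end{define}

Let $E_R$ and $\EF$ be the suprema of the decay rates in these two classes. A fixed order is round-based with no cuts: let round $m$ begin at the first packet of the order whose arrival time is at least $mb$. Hence $\EF\le E_0\le E_1\le\cdots$.

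\begin{remark}
Any policy that visits the sources in a predetermined sequence and waits at an empty queue is a fixed-order policy, under either discipline. This includes RR and GRR as defined in \cite{Lin23}. Policies that skip empty queues, or that extend a list during a round, need not belong to these classes.
\end{remark}

\subsection{Preliminaries}
For $s>0$, $E>0$ and real $t$, define
\[
J(s,t)=\sup_{\theta\ge0}\{\theta t-s\Lambda(\theta)\},\qquad
N_E(t)=\Big(\sup_{\theta>0:\,\Lambda(\theta)<\infty}\frac{\theta t-E}{\Lambda(\theta)}\Big)^+ .
\]
The function $J$ is homogeneous of degree one and nonincreasing in $s$. It is finite and continuous because $V$ is unbounded. By Cram\'er's theorem \cite{Dembo98}, if $k_n/n\to s$, then
\begin{equation}\label{eq:cramer}
\Pr(V_1+\dots+V_{k_n}\ge nt)=e^{-nJ(s,t)+o(n)} .
\end{equation}
The next lemma shows that $nN_E(t)$ is the number of packets that fit into time $t$ at decay rate $E$.

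\begin{lemma}\label{lem:rate}
\emph{(a)} For $s>0$, $J(s,t)\ge E$ if and only if $s\le N_E(t)$.

\emph{(b)} $N_E(t)$ is nondecreasing and convex in $t$, vanishes for $t\le0$, and is superadditive in $t\ge0$. As a function of the pair $(E,t)$, it is homogeneous and subadditive:
\begin{equation}\label{eq:sub}
N_{E+E'}(t+t')\le N_E(t)+N_{E'}(t').
\end{equation}

\emph{(c)} $J(s,\mu s+w)\sim w^2/(2\sigma^2s)$ as $w/s\downarrow0$.

\emph{(d)} There is $c_V>0$ such that $J(s,t)\ge c_V((t-\mu s)^+)^2/t$ for all $s,t>0$. Under \eqref{eq:tail}, there is also $C_V<\infty$ such that $J(s,t)\le C_V((t-\mu s)^+)^2/t$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:rate}.\end{IEEEproof}

The following lemma reduces the problem to one clean iteration.
\begin{lemma}\label{lem:one}
\emph{(a)} If every clean iteration fails with conditional probability at least $q_n$ given the past, then $P_n\ge q_n/(2M)$.

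\emph{(b)} Consider a rule for a clean iteration under the IPQ that delivers all $M$ packets, does not idle after time $T$ until it has done so, and fails with probability at most $e^{-nE+o(n)}$. Let $\pi$ be an order that, run without unnecessary idling, fails in a clean iteration with exponentially small probability. Serve the iterations one after another, using the rule in clean iterations and $\pi$ in the others. Then every iteration fails with probability at most $e^{-nE+o(n)}$, uniformly over iterations. The same bound is achievable under the SPQ, within the same policy class.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:one}.\end{IEEEproof}

Let $r$ range over the arrival instants $0,b,\dots,(\td-1)b$, and let $\tau$ range over the deadlines in an iteration. The \emph{demand} of $[r,\tau]$ is
\[
h(r,\tau)=\sum_g\alpha_g\,\#\{k\in\mathbb Z:\ r\le kd_gb,\ kd_gb+y_g\le\tau\},
\]
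and its \emph{slack} is $\tau-r-\mu h(r,\tau)$. With $n'=\max_gn_g/\alpha_g\sim n$, at most $n'h(r,\tau)$ packets arrive at or after $r$ and are due by $\tau$. Put
\begin{equation}\label{eq:star}
\mathcal I=\{(r,\tau):h(r,\tau)>0\},\qquad E^*=\min_{(r,\tau)\in\mathcal I}J(h(r,\tau),\tau-r).
\end{equation}
An iteration fails under every policy if the packets counted in $h(r,\tau)$ need time at least $\tau-r$. By \eqref{eq:cramer} and Lemma~\ref{lem:one}(a), no policy has a decay rate above $E^*$. Theorem~\ref{thm:ach} with $R=\td-1$ shows that $E^*$ is attained. We assume $E^*>0$ throughout.

\section{Round-Based Policies}\label{sec:round}
In this section, we first give a policy and its guarantee. We then bound the violation probability of the whole class from below and show that the two results match.

\subsection{Proposed quota policy}
\begin{define}[Quota policy]
Fix $0\le R\le\td-1$ and put
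\[
c=N_{E^*/\td}(b),\qquad Q=\lceil n'c\rceil,\qquad U=\td-1-R .
\]
Round $m$ opens as early as allowed and proceeds as follows.
\begin{enumerate}
\item Sort the waiting packets that arrived by time $mb$ by deadline, with a fixed rule for ties.
\item If fewer than $U$ earlier rounds of the iteration were completed, the round is \emph{rationed} and lists the first $Q$ packets, or all of them if there are fewer. Otherwise it lists all of them.
\item Send the list without idling. If $m<\td-1$, fewer than $R$ cuts have been made, and a listed packet has not started before $(m+1)b$, cut the round as soon as the BS is free.
\end{enumerate}
\end{define}
Here $c=N_{E^*}(T)/\td\ge\nu>0$. The last round is neither rationed nor cut, so all packets are delivered. For $R=0$, the lists do not depend on the transmission times and define a fixed order. We use that order as $\pi$ in Lemma~\ref{lem:one}(b).

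The quota makes each cut an event of exponent at least $E^*/\td$, so the budget of cuts is unlikely to run out. The quota is lifted once the remaining cuts suffice for all remaining rounds.

\subsection{Age violation probability analysis}
\begin{theorem}\label{thm:ach}
Under \eqref{eq:two}, for $0\le R\le\td-1$, the quota policy has decay rate at least $(R+1)E^*/\td$. In particular, $\EF\ge E^*/\td$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

\begin{theorem}\label{thm:conv}
Under \eqref{eq:two}, every round-based policy with $R$ cuts satisfies
\[
P_n\ge\exp\{-n(R+1)J(\nu,b+y_1)-o(n)\}.
\]
\end{theorem}
\begin{IEEEproof}
Consider a clean iteration and let $k_n=\lceil M/\td\,\rceil$. Since transmission times are not known in advance, we may draw those of round $m$ from a separate i.i.d.\ sequence $V_{m,1},V_{m,2},\dots$. Call round $m$ \emph{slow} if
\[
V_{m,1}+\dots+V_{m,k_n}\ge n(b+y_1).
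\]
This event has probability $q=e^{-nJ(\nu,b+y_1)+o(n)}$. Call round $m$ \emph{long} if it opens before any packet is late and lists at least $k_n$ packets.

Let $\chi_m$ indicate that round $m$ is one of the first $R+1$ long rounds. It is determined by the past, the randomization of the policy and the sequences of earlier rounds. Successive conditioning, with $0^0=1$, gives
\[
\mathbb E\prod_m\big(\mathbf 1_{\{m\text{ is slow}\}}/q\big)^{\chi_m}=1 .
\]
Hence the event $G$ that all rounds with $\chi_m=1$ are slow has probability at least $q^{R+1}$.

Suppose that $G$ occurs and no packet is late. Every round $m$ then ends its transmissions before $(m+1)b+y_1$. For $m<\td-1$, this is because the packets of group 1 that arrive at $(m+1)b$ must be sent in a later round. For the last round, it is because all deadlines are at most $T$. A slow round therefore sends fewer than $k_n$ packets, so every round with $\chi_m=1$ is cut. It follows that there are at most $R$ long rounds and that all of them are slow. Thus every round sends at most $k_n-1<M/\td$ packets, and some packet is not sent, a contradiction. So $G$ implies failure, and Lemma~\ref{lem:one}(a) applies.
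\end{IEEEproof}

\subsection{The exact worst case}
\begin{theorem}\label{thm:price}
Fix any periods $1=d_1<\dots<d_\eta$, any $V$ as in Section~\ref{sec:model}, and $0\le R\le\td-1$. Then
\[
\sup\frac{E^*}{E_R}=\frac{\td}{R+1},\qquad\sup\frac{E^*}{\EF}=\td,
\]
where the suprema are over all $(\alpha_g)$, $b$ and $(x_g)$ that satisfy \eqref{eq:two} and $E^*>0$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:ach} gives the upper bounds. For the lower bounds, take $y_g=d_gb$ for $g\ge2$, $b>\mu\nu$, and $\mu\alpha_1<y_1<b$.

An interval in $\mathcal I$ has length $y_1$, $T$, $kb$ or $kb+y_1$, where $1\le k<\td$. In the last two cases, its slack is at least
\begin{equation}\label{eq:phi}
\phi(k)=\mu\sum_{g\ge2}\frac{\alpha_g}{d_g}\,(k\bmod d_g).
\end{equation}
Some $d_g$ does not divide $k$, so $\phi(k)\ge\mu\min_{g\ge2}\alpha_g/d_g$. Suppose that $\alpha_2,\dots,\alpha_\eta$ stay bounded away from zero and $b-\mu\nu\to0$. By Lemma~\ref{lem:rate}(d), these intervals eventually do not attain the minimum in \eqref{eq:star}, and
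\begin{equation}\label{eq:heavy}
E^*=\min\{J(\alpha_1,y_1),\ \td J(\nu,b)\}.
\end{equation}

Now let $\epsilon\downarrow0$ with
\[
\alpha_1=\epsilon^3,\qquad\alpha_2=\dots=\alpha_\eta,\qquad y_1=2\mu\epsilon^3,\qquad b=\mu\nu+\epsilon^2 .
\]
Then $J(\alpha_1,y_1)=\epsilon^3J(1,2\mu)$, while $J(\nu,b)\sim J(\nu,b+y_1)\sim\epsilon^4/(2\sigma^2\nu)$. So $E^*=\td J(\nu,b)$ for small $\epsilon$, and Theorem~\ref{thm:conv} gives $E^*/E_R\ge(1-o(1))\td/(R+1)$. Finally, $\EF\le E_0$.
\end{IEEEproof}

For the periods $1,2,\dots,\eta$, the prime number theorem gives $\td=e^{(1+o(1))\eta}$. Guaranteeing a constant fraction of $E^*$ requires the freedom to cut a constant fraction of all rounds.

\section{Fixed-Order Policies}\label{sec:fixed}
The example above uses a small group with a very tight threshold. In this section, we compute $\EF$ for every system and show that fixed orders can lose a large factor without this feature.

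\subsection{The best decay rate of a fixed order}
\begin{theorem}\label{thm:fixed}
Under \eqref{eq:two}, for $E>0$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\EF\ge E$.
\item[(ii)] There are real numbers $a(r)$ and $z(\tau)$ such that
\begin{align}
z(\tau)-a(r)&\le N_E(\tau-r)&&\text{for all }r,\tau,\label{eq:P1}\\
z(\tau)-a(r)&\ge h(r,\tau)&&\text{for all }(r,\tau)\in\mathcal I.\label{eq:P2}
\end{align}
\item[(iii)] Every finite family $(r_1,\tau_1),\dots,(r_k,\tau_k)$ in $\mathcal I$ satisfies
\begin{equation}\label{eq:family}
\sum_{j=1}^kh(r_j,\tau_j)\le\sum_{j=1}^kN_E(\tau_{(j)}-r_{(j)}),
\end{equation}
where the left ends $r_{(j)}$ and the right ends $\tau_{(j)}$ are sorted separately in increasing order.
\end{enumerate}
When these hold, one deterministic order, repeated in every iteration, has decay rate at least $E$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:fixed}.\end{IEEEproof}

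Condition \eqref{eq:family} for $k=1$ says exactly that $E\le E^*$. The larger families account for the whole loss of a fixed order. Since (ii) is a system of difference constraints, $\EF$ can be computed by bisection and shortest paths, on a graph whose size does not depend on $n$.

\begin{corollary}\label{cor:bounds}
Assume \eqref{eq:two}.

\emph{(a)} For every integer $k\ge0$, $\EF\le J(\alpha_1+k\nu,\ y_1+kb)$.

\emph{(b)} If $\ell,\beta>0$ and every $(r,\tau)\in\mathcal I$ has slack at least $\ell+\beta(\tau-r)$, then $\EF\ge4c_V\ell\beta$.
\end{corollary}
\begin{IEEEproof}
(a) Take $a,z$ for $E=\EF$. Let $\tau_{\max}$ be the last deadline and put $H=z(\tau_{\max})-a(0)\ge\td\nu$. For $m=f\td+i$ with $0\le i<\td$, put $A_m=fH+a(ib)$ and $Z_m=fH+z(ib+y_1)$. By \eqref{eq:P2}, $Z_m-A_m\ge\alpha_1$.

We also have $Z_{m+k}-A_m\le N_E(y_1+kb)$. Indeed, write $m+k=f'\td+i'$. If $f'=f$, this is \eqref{eq:P1}. Otherwise,
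\begin{align*}
Z_{m+k}-A_m&=[z(\tau_{\max})-a(ib)]+(f'-f-1)H+[z(i'b+y_1)-a(0)]\\
&\le N_E(T-ib)+(f'-f-1)N_E(T)+N_E(i'b+y_1),
\end{align*}
and superadditivity applies. Thus $\alpha_1+A_{m+k}-A_m\le N_E(y_1+kb)$. The average of $A_{m+k}-A_m$ over $0\le m<\td$ is $kH/\td\ge k\nu$, and Lemma~\ref{lem:rate}(a) gives the claim.

(b) The hypothesis forces $\beta<1$. Take $a(r)=(1-\beta)r/\mu$ and $z(\tau)=((1-\beta)\tau-\ell)/\mu$. Then \eqref{eq:P2} holds. If $s=z(\tau)-a(r)>0$, then $t=\tau-r>0$ and $J(s,t)\ge c_V(\ell+\beta t)^2/t\ge4c_V\ell\beta$. This gives \eqref{eq:P1}.
\end{IEEEproof}

\begin{corollary}\label{cor:sqrt}
For any periods and any prescribed group fractions, the supremum of $E^*/\EF$ over $b$ and thresholds satisfying \eqref{eq:two} is at least $\sqrt{\td}/8$.
\end{corollary}
\begin{IEEEproof}
Let $k=\lceil\sqrt{\td}\,\rceil$, $b=\mu\nu+\epsilon$, $y_1=\mu\alpha_1+k\epsilon$, and $y_g=d_gb$ for $g\ge2$. As $\epsilon\downarrow0$, \eqref{eq:heavy} and $\alpha_1<\nu$ give $E^*\sim\td\epsilon^2/(2\sigma^2\nu)$. Corollary~\ref{cor:bounds}(a) gives $\EF\le(1+o(1))(2k\epsilon)^2/(2\sigma^2k\nu)$. In the limit, the ratio is at least $\td/(4k)\ge\sqrt{\td}/8$.
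\end{IEEEproof}

\subsection{Thresholds of two periods}
We now take $x_g=2d_gb$ for all $g$, so that each packet is due when the next one is generated. The worst-case loss is then governed by the largest period and the number of groups.

\begin{theorem}\label{thm:dio}
Fix $\eta\ge2$ and a distribution satisfying \eqref{eq:tail}. Over all systems with $\eta$ groups, $d_\eta\le d$, $x_g=2d_gb$ for all $g$, and $E^*>0$,
\[
\sup\frac{E^*}{\EF}=\Theta\big(d^{\,1-2^{1-\eta}}\big)\qquad\text{as }d\to\infty.
\]
The implied constants depend only on $\eta$ and the distribution of $V$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:dio}.\end{IEEEproof}

Intuitively, the work in $k$ rounds fluctuates on the scale $\sqrt k$. An interval of $k$ rounds is therefore critical when $k$ is within about $\sqrt k$ of a multiple of every period. An adaptive policy gains when such a near-coincidence first occurs late. A fixed order cannot gain as much, because Corollary~\ref{cor:bounds}(a) charges it the average traffic on intervals of every length. The periods that delay the near-coincidence longest are, up to rounding,
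\[
1,\quad d-d^{1/2},\quad d-d^{1/4},\quad\dots,\quad d-d^{2^{2-\eta}},\quad d .
\]
The following lemma shows that no choice does better by more than a constant factor.

\begin{lemma}\label{lem:lattice}
For each integer $p\ge1$ there is a constant $C_p$ with the following property. If $d\ge1$, $D_1,\dots,D_p\in(0,d]$ and $v\in\mathbb R^p$, then some real $t\in[1,C_pd^{\,2-2^{1-p}}]$ satisfies
\[
\dist(tv,\ D_1\mathbb Z\times\dots\times D_p\mathbb Z)\le p\sqrt t .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lattice}.\end{IEEEproof}

\section{Discussion and Numerical Results}\label{sec:disc}
We first evaluate the formulas under the IPQ for three equal groups, with the values $(d_1,d_2,d_3)=(1,2,4)$ and $b=5$ used in \cite{Lin23}. For exponential transmission times, $J(s,t)=t/\mu-s-s\log(t/(\mu s))$ when $t\ge\mu s$.

With $\mu=3$ and the thresholds $(8,14,25)$ of \cite{Lin23}, we get $E^*=J(1,5)\approx0.156$. Here the GRR order is sorted both by arrival time and by deadline. It therefore satisfies Theorem~\ref{thm:fixed}(ii) with $z(\tau)-a(r)=h(r,\tau)$ on $\mathcal I$, and no policy has a better decay rate.

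With $\mu=5$ and thresholds $(10,20,40)$, we get $E^*=J(1/3,5)\approx0.300$. GRR must send all three groups and the next packets of group 1 by time 10, so its rate is at most $J(4/3,10)\approx0.126$. Moving group 3 from round 0 to round 1 gives $z(\tau)-a(r)=(2k-1)/3$ for $\tau-r=5k$. The exponents for $k=1,\dots,4$ are about $0.300$, $0.307$, $0.354$ and $0.409$, so this order is optimal.

Thus a better table sometimes closes the gap. The worst-case examples of Sections~\ref{sec:round} and~\ref{sec:fixed}, where no table does, have load close to one and small decay rates. To first order, the ratio of two decay rates is the factor by which the scale $n$ must grow to reach the same small violation probability.

Finally, the bound $E^*/\EF\le\td$ does not extend beyond \eqref{eq:two}.
\begin{proposition}\label{prop:long}
Consider the IPQ with $(d_1,d_2)=(1,2)$ and fix $\zeta>0$. Let $\alpha_1=\epsilon$, $b=\mu\nu+\epsilon$, $y_1=2\mu\epsilon$ and $y_2=(2+\zeta)b$. As $\epsilon\downarrow0$, work-conserving nonpreemptive EDF has decay rate $\Omega(\epsilon)$. Every policy that visits the sources in a predetermined sequence and waits at empty queues has decay rate $O(\epsilon^2)$.
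\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:long}.\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We studied how much of the optimal age violation decay rate RR-type scheduling can retain. For thresholds of at most two periods, the worst-case loss of round-based policies with $R$ cuts is exactly $\td/(R+1)$, and a quota policy achieves this guarantee. We also characterized the best fixed order. For thresholds of exactly two periods and under \eqref{eq:tail}, its worst-case loss is $\Theta(d^{1-2^{1-\eta}})$ for fixed $\eta$. We have not determined the best fixed order for longer thresholds, or the exact loss when lists may also be extended during a round.

\appendices
\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}
(a) The function $\Lambda$ is lower semicontinuous and $\Lambda(\theta)/\theta\to\infty$, so the supremum defining $J$ is attained. If $J(s,t)\ge E$, a maximizer $\theta$ is positive and $s\le(\theta t-E)/\Lambda(\theta)$. Conversely, if $s\le N_E(t)$, then $J(s',t)>E$ for all $s'\in(0,s)$, and continuity gives $J(s,t)\ge E$.

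(b) $N_E(t)$ is a supremum of linear functions of $(E,t)$, each nondecreasing in $t$. It is at most $t^+/\mu$ because $\Lambda(\theta)\ge\mu\theta$. A convex function that vanishes at zero is superadditive on $[0,\infty)$.

(c) This follows from homogeneity, convexity of $\Lambda$, and $\Lambda(\theta)=\mu\theta+\sigma^2\theta^2/2+O(\theta^3)$.

(d) Let $w=t-\mu s$. Both sides vanish if $w\le0$, so let $w>0$. Choose $\theta_0,c_1>0$ with $\Lambda(\theta)\le\mu\theta+c_1\theta^2$ on $[0,\theta_0]$, and put $\lambda=\min\{\theta_0,\mu/(2c_1)\}$. Taking $\theta=\lambda w/t$ and using $s\le t/\mu$ gives $J\ge\lambda w^2/(2t)$.

Under \eqref{eq:tail}, $\Lambda$ is infinite beyond some $\bar\theta$. Since $\Lambda(\theta)-\mu\theta$ is nondecreasing and asymptotic to $\sigma^2\theta^2/2$ at zero, it is at least $c_0\theta^2$ on $[0,\infty)$ for some $c_0>0$. If $\mu s\ge t/2$, then $J\le w^2/(4c_0s)\le\mu w^2/(2c_0t)$. Otherwise $w>t/2$ and $J\le\bar\theta t\le4\bar\theta w^2/t$.\hfill\IEEEQED

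\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
(a) If an iteration does not fail, the next one is clean. So the failure probabilities of any two consecutive iterations sum to at least $q_n$.

(b) Let $V_1,\dots,V_M$ be the transmission times of iteration $f$ in the order of use, and let $r_i$ be the arrival time of the $i$-th packet of $\pi$. Put
\[
S_f=\frac{V_1+\dots+V_M}{n},\qquad Y_f=\max_i\Big\{r_i+\frac{V_i+\dots+V_M}{n}\Big\}-T .
\]
The pairs $(S_f,Y_f)$ are i.i.d. Let $W_f\ge0$ be the time by which earlier iterations overrun the beginning of iteration $f$. Then $W_{f+1}\le S_f$ if $W_f=0$, and $W_{f+1}\le(W_f+Y_f)^+$ otherwise.

If $Y_f\ge0$, then $\pi$ fails from a clean start. Hence there is $\epsilon>0$ such that
\[
\mu(M-i+1)/n\le T-r_i-\epsilon\quad\text{for all $i$ and all large $n$.}
\]
Otherwise, since $T-r_i\ge b$, \eqref{eq:cramer} would give a failure probability $e^{-o(n)}$ along a subsequence. For a small fixed $\theta>0$ and large $n$, it follows that
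\[
\mathbb E\,e^{n\theta Y_f}\le Me^{-n\theta\epsilon+M(\Lambda(\theta)-\mu\theta)}\le e^{-n\theta\epsilon/2}.
\]

Suppose that iteration $f$ fails, and let $f-j$ be the last clean iteration up to and including $f$. That iteration fails. If $j\ge1$, we also have $S_{f-j}+Y_{f-j+1}+\dots+Y_{f-1}>0$. For any constant $L$, the failure probability of iteration $f$ is therefore at most
\[
(L+1)e^{-nE+o(n)}+\sum_{j>L}e^{M\Lambda(\theta)-n(j-1)\theta\epsilon/2}.
\]
A large enough $L$ gives the claim.

Under the SPQ, the BS imitates this schedule. Whenever the packet to be sent has been discarded, it idles for an independent copy of $V/n$. By \eqref{eq:two}, a discarded packet is already late. So the set of late packets has the same distribution as under the IPQ, and the policy remains in the same class.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
Write $E=E^*$. By Lemma~\ref{lem:one}(b), it suffices to show that a clean iteration fails with probability at most $e^{-n(R+1)E/\td+o(n)}$. The case $R=0$ then supplies the order $\pi$, since removing idle time delays no packet of a fixed order.

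\emph{Step 1 (A covering bound).} Fix $s>0$ and a union of at most $\td$ intervals with total length $t$. Consider the event that the BS is busy throughout this set and starts at most $ns+o(n)$ transmissions in it. Each interval meets at most one transmission that began before it. So, in the i.i.d.\ sequence $V_1,\dots,V_M$, some union of at most $\td$ runs of consecutive indices has at most $ns+o(n)$ terms and sum at least $nt$. There are at most $(M+1)^{2\td}$ such index sets. By \eqref{eq:cramer}, the event has probability at most $e^{-nJ(s,t)+o(n)}$.

\emph{Step 2 (Too many cuts).} Consider the modified policy that ignores the limit of $R$ cuts. Under it, the transmissions that start in the \emph{slot} $[mb,(m+1)b)$ belong to round $m$. The two policies coincide unless the modified one makes more than $R$ cuts.

In that case, fewer than $U$ of the first $\td-1$ rounds are completed, so all of them are rationed. The slot of each cut round is then busy throughout and contains at most $Q$ starts. Apply Step 1 to each choice of $R+1$ slots. The event has exponent at least
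\[
J((R+1)c,(R+1)b)=(R+1)J(c,b)\ge(R+1)E/\td .
\]

\emph{Step 3 (A late packet under the modified policy).} Suppose that a packet with deadline $\tau$ is late. Call a packet \emph{urgent} if its deadline is at most $\tau$. Let $r<\tau$ be the last arrival instant such that all urgent packets that arrived before $r$ were delivered before $r$. The instant $0$ always qualifies.

Divide $[r,\tau)$ into slots, truncating the last one at $\tau$. Each slot has a \emph{witness}: an urgent packet that arrived by the beginning of the slot and is not delivered before its end. The late packet is a witness for the last slot. The other slots have witnesses by the maximality of $r$.

Lists are sorted by deadline, so a packet that is not urgent could start in a slot only after the witness was delivered. Hence all packets started in $[r,\tau)$ are urgent. By the choice of $r$, these packets and the witnesses arrived at or after $r$. They are among the at most $n'h(r,\tau)$ packets counted in the demand.

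Suppose that the BS is idle at some moment of a slot. Then the round of that slot has been completed and the witness has not started. So the round was rationed and sent exactly $Q$ packets in the slot. Let $u$ be the number of slots with an idle moment. At most $U$ rounds are both rationed and completed, so $u\le U$.

The other slots are busy throughout. Their total length is $t\ge\tau-r-ub$, and they contain at most $n's$ starts, where
\[
s=h(r,\tau)-uc .
\]
We have $s>0$. For $u=0$, this holds because the late packet is counted in the demand. For $u\ge1$, consider an idle moment in the last slot that has one. By then, $uQ$ of the counted packets have started and the witness has not, so $uQ<n'h(r,\tau)$.

By \eqref{eq:star}, Lemma~\ref{lem:rate}(a) and \eqref{eq:sub},
\[
h(r,\tau)\le N_E(ub+t)\le uN_{E/\td}(b)+N_{(1-u/\td)E}(t).
\]
Thus $s\le N_{(1-u/\td)E}(t)$, and so $J(s,t)\ge(1-u/\td)E\ge(R+1)E/\td$. Step 1 and a union bound over the finitely many choices of $r$, $\tau$ and the busy slots complete the proof.\hfill\IEEEQED

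\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\emph{(i)$\Rightarrow$(ii).} For each $n$, take an order that minimizes the failure probability $q_n$ of a clean iteration. By Lemma~\ref{lem:one}(a), $q_n\le e^{-nE+o(n)}$. Let $na_n(r)+1$ be the position of the first packet that arrives at or after $r$. Let $nz_n(\tau)$ be the position of the last packet due by $\tau$. Along a subsequence, $a_n\to a$ and $z_n\to z$.

All packets counted in $h(r,\tau)$ lie between these two positions, which gives \eqref{eq:P2}. Suppose that $s=z(\tau)-a(r)>0$. The transmissions from the first position to the second begin no earlier than $r$, and the iteration fails unless they end before $\tau$. By \eqref{eq:cramer}, $J(s,\tau-r)\ge E$, which is \eqref{eq:P1}. If $s\le0$, then \eqref{eq:P1} is trivial.

\emph{(ii)$\Rightarrow$(i).} Put $n''=n'+1/\min_g\alpha_g$. We give the packets distinct integer labels, such that a packet with arrival time $r$ and deadline $\tau$ has its label in $(n''a(r),n''z(\tau)]$. To verify Hall's condition, it suffices to consider a set $X$ of packets whose intervals have a connected union. Let $r$ be the earliest arrival time and $\tau$ the latest deadline in $X$. By \eqref{eq:P2}, the union has length at least $n''h(r,\tau)$. The number of integers in it is therefore at least $n''h(r,\tau)-1\ge n'h(r,\tau)\ge\#X$. So the labels exist.

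Order the packets by label, and let the $i$-th packet have arrival time $r_i$ and deadline $\tau_i$. For $i\le j$, the labels give
\[
s_{ij}:=z(\tau_j)-a(r_i)>0,\qquad j-i+1\le n''s_{ij}+1 .
\]
By \eqref{eq:P1}, $J(s_{ij},\tau_j-r_i)\ge E$. In particular $r_i<\tau_j$, so by \eqref{eq:two} the order is FCFS within each source. The $j$-th packet departs at time $\max_{i\le j}\{r_i+(V_i+\dots+V_j)/n\}$. A union bound over $(i,j)$ gives a failure probability at most $M^2e^{-nE+o(n)}$. Now apply Lemma~\ref{lem:one}(b), with this order as both the rule and $\pi$.

\emph{(ii)$\Leftrightarrow$(iii).} Form a bipartite directed graph on the arrival instants and the deadlines. It has an arc $r\to\tau$ of length $N_E(\tau-r)$ for every pair, and an arc $\tau\to r$ of length $-h(r,\tau)$ for every pair in $\mathcal I$. The difference constraints \eqref{eq:P1}--\eqref{eq:P2} are feasible exactly when this graph has no negative cycle. This means that
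\[
\sum_jh(r_j,\tau_j)\le\sum_jN_E(\tau_{\psi(j)}-r_j)
\]
for every finite family in $\mathcal I$ and every permutation $\psi$. By convexity of $N_E$, removing an inversion from the pairing does not increase the right side. So its minimum is attained by the sorted pairing in \eqref{eq:family}.\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}
We use Khinchine's flatness theorem (see \cite{Kannan88}). It provides a constant $F\ge1$, depending only on $p$, with the following property. If $\Gamma$ is a lattice of rank at most $p$, and a convex body $B$ in its span contains no point of $\Gamma$, then some nonzero $\xi$ in the dual lattice satisfies
\[
\max_{x\in B}\xi\cdot x-\min_{x\in B}\xi\cdot x\le F .
\]

For a lattice $\Gamma$ of rank $j$ and a vector $v$ in its span, let $\kappa(\Gamma,v)$ be the least $t\ge1$ with $\dist(tv,\Gamma)\le j\sqrt t$. It exists because the distance is bounded and continuous, and it equals 1 when $j=0$.

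Suppose that $K=\kappa(\Gamma,v)\ge4$. Within the span of $\Gamma$, the convex body
\[
B=\{tv+x:\ K/4\le t\le K/2,\ |x|\le\sqrt K/2\}
\]
contains no lattice point. Hence some nonzero dual vector $\xi$, which we may take primitive, satisfies $K|\xi\cdot v|/4+\sqrt K|\xi|\le F$. Put $\lambda=1/|\xi|$ and $\Gamma'=\Gamma\cap\xi^\perp$, and let $v'$ be the orthogonal projection of $v$ onto $\xi^\perp$. Then $\Gamma'$ has rank $j-1$, and
\[
\det\Gamma=\lambda\det\Gamma',\qquad\sqrt K\le F\lambda,\qquad|v-v'|\le4F\lambda/K .
\]

With $K'=\kappa(\Gamma',v')$, we claim that
\begin{equation}\label{eq:rec}
K\le4F\lambda\sqrt{K'} .
\end{equation}
Otherwise $K'|v-v'|<\sqrt{K'}$, so $\dist(K'v,\Gamma)\le j\sqrt{K'}$ and $K\le K'$. But then $K\le\sqrt K\sqrt{K'}\le F\lambda\sqrt{K'}$, a contradiction.

Start from $\Gamma_0=D_1\mathbb Z\times\dots\times D_p\mathbb Z$. If $\kappa(\Gamma_0,v)<4$, we are done. Otherwise, repeat this step until $\kappa<4$. This takes $q\le p$ steps and produces lattices $\Gamma_1,\dots,\Gamma_q$ and numbers $\lambda_1,\dots,\lambda_q$.

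The product $L_i=\lambda_1\cdots\lambda_i=\det\Gamma_0/\det\Gamma_i$ is the determinant of the projection of $\Gamma_0$ onto the orthogonal complement of $\Gamma_i$. This projection is a lattice of rank $i$ generated by vectors of length at most $d$. Hadamard's inequality gives $L_i\le d^i$. By \eqref{eq:rec},
\[
\kappa(\Gamma_0,v)\le4(4F)^2\prod_{i=1}^q\lambda_i^{2^{1-i}}
=64F^2\,L_q^{2^{1-q}}\prod_{i<q}L_i^{2^{-i}}
\le64F^2d^{\,2-2^{1-q}} .
\]
Since $q\le p$, the lemma holds with $C_p=64F^2$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:dio}}\label{app:dio}
Put $p=\eta-1$ and $\delta=b-\mu\nu$. Every interval in $\mathcal I$ has length $kb$ with $1\le k\le\td$. Its demand is at most $\sum_g\alpha_g\lfloor k/d_g\rfloor$, with equality when $r=0$. With $\phi$ as in \eqref{eq:phi}, the least slack at length $kb$ is thus
\[
w(k)=\delta k+\phi(k).
\]
We use this formula to define $w(k)$ for all integers $k\ge1$.

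\emph{Upper bound.} Let $\gamma=bE^*/C_V$. By Lemma~\ref{lem:rate}(d), $w(k)\ge\sqrt{\gamma k}$ for $k\le\td$. Taking $k=\td$ gives $\delta\ge(\gamma/\td)^{1/2}$, so the inequality holds for all $k\ge1$. Let $\ell=\min_kw(k)=w(k_1)$. Since $w(k)\ge(\ell+\delta k)/2$, Corollary~\ref{cor:bounds}(b) gives
\begin{equation}\label{eq:EFlow}
\EF\ge c_V\ell\delta/b .
\end{equation}

For $g\ge2$, put $\rho_g=k_1\bmod d_g$. Let $D_g=d_g/\rho_g$ if $\rho_g\ne0$, and $D_g=1$ otherwise. Put
\[
u=\frac{4(2p+1)^2\ell^2}{\gamma k_1}\ge1 .
\]
Apply Lemma~\ref{lem:lattice} to $D_2,\dots,D_\eta$ and $v=(u,\dots,u)$. With the resulting $t$, let $j=\lceil ut+p\sqrt t\,\rceil$. Then $ut\le j\le(p+2)ut$, and $j$ exceeds a multiple of each $D_g$ by an amount in $[0,(2p+1)\sqrt t\,]$. Multiplying by $\rho_g$ shows that
\[
(jk_1\bmod d_g)\le(2p+1)\sqrt t\,\rho_g ,
\]
which also holds when $\rho_g=0$. Hence $\phi(jk_1)\le(2p+1)\sqrt t\,\phi(k_1)\le(2p+1)\ell\sqrt t$. Therefore
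\[
2(2p+1)\ell\sqrt t=\sqrt{\gamma utk_1}\le w(jk_1)\le(p+2)\delta utk_1+(2p+1)\ell\sqrt t .
\]
Substituting the value of $u$ yields $\gamma\le4(p+2)(2p+1)\ell\delta\sqrt t$. By \eqref{eq:EFlow} and the bound on $t$,
\[
\frac{E^*}{\EF}\le4(p+2)(2p+1)\frac{C_V}{c_V}\sqrt{C_p}\;d^{\,1-2^{-p}} .
\]

\emph{Lower bound.} Let $\Delta_j=\lfloor d^{2^{-j}}\rfloor$ and take the periods $1,d-\Delta_1,\dots,d-\Delta_{p-1},d$. They are distinct for large integers $d$. Put $K=d^{\,2-2^{1-p}}/4$. We claim that
\begin{equation}\label{eq:res}
\max_g\,(k\bmod d_g)\ge\sqrt k/6\qquad\text{for }1\le k\le K .
\end{equation}

Write $k=qd+\rho$ with $0\le\rho<d$. If $q=0$, then $\rho=k\ge\sqrt k$. If $\rho\ge d/4$, then $\rho\ge\sqrt k/2$. Otherwise, let $j\ge1$ be least with $q\le d^{\,1-2^{-j}}/4$. Since $1\le q\le K/d$, we have $j\le p-1$ and $q>d^{\,1-2^{1-j}}/4$. Also $q\Delta_j+\rho<d/2\le d-\Delta_j$, so $k\bmod(d-\Delta_j)=q\Delta_j+\rho$. Finally,
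\[
(q\Delta_j)^2\ge q^2d^{\,2^{1-j}}/4>qd/16>k/32 ,
\]
which proves \eqref{eq:res}.

Now give all groups the same load: let $\omega=\mu/\sum_gd_g$, $\alpha_g=\omega d_g/\mu$ and $b=\omega(\eta+K^{-1/2})$. Then $\delta=\omega/\sqrt K$. We have $w(k)\ge\omega\sqrt k/6$ for all $k$, by \eqref{eq:res} when $k\le K$ and by $w(k)\ge\delta k$ otherwise. Hence $E^*\ge c_V\omega^2/(36b)$.

Apply Corollary~\ref{cor:bounds}(a) with $k+1=\lceil\sqrt K\,\rceil$. Here $y_1=b$ and
\[
(k+1)b-\mu(\alpha_1+k\nu)=p\omega+(k+1)\delta\le(p+2)\omega .
\]
So $\EF\le C_V(p+2)^2\omega^2/(b\sqrt K)$, and
\[
\frac{E^*}{\EF}\ge\frac{c_V}{72(p+2)^2C_V}\;d^{\,1-2^{-p}} .
\]
Since $2^{-p}=2^{1-\eta}$, the theorem follows.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:long}}\label{app:long}
\emph{Predetermined sequences.} Under the IPQ, the sequence fixes the order of all packets. Fix an even integer $F$, an integer $L\ge y_2/b$, and a multiple $r$ of $2b$. Consider the $(1+o(1))nF\nu$ packets that arrive in $[r,r+Fb)$. Choose one source of group 1, and call its packets that arrive at $r+b,\dots,r+(F+L)b$ \emph{markers}.

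A considered packet that comes after the last marker is surely late. If there is none, the markers split the considered packets into $F+L$ runs, one of which has at least $(1-o(1))nF\nu/(F+L)$ packets. Unless a marker is late, each run is sent within an interval of length $b+y_1$. This holds for every $r$, so by \eqref{eq:cramer} the decay rate is at most $J(F\nu/(F+L),b+y_1)$. Letting $F\to\infty$ gives the bound $J(\nu,b+y_1)=O(\epsilon^2)$.

\emph{EDF.} Extend the definition of $h$ to the whole time axis. Suppose that a packet with deadline $\tau$ is late, and define urgent packets and $r$ as in Step 3 of Appendix~\ref{app:ach}. Every slot again has a witness. So the BS is busy throughout $[r,\tau)$ and starts only packets counted in $h(r,\tau)>0$. At most one other packet is in service at time $r$. It is not urgent and arrived before $r$, so it is one of $O(n)$ candidates. For a given $r$ and $t=\tau-r\ge y_1$, the event therefore has probability at most
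\begin{equation}\label{eq:edf}
O(n)\,\Pr\big(V_1+\dots+V_{\lfloor n'h(r,\tau)\rfloor+1}\ge nt\big).
\end{equation}

Let $\epsilon$ be small, so that $y_1\le b$. If $t<y_2$, only group 1 contributes, with at most $t/y_1$ batches, and the slack is at least $t/2$. If $t\ge y_2$, then
\[
h(r,\tau)\le\alpha_1\Big(\frac tb+1\Big)+\alpha_2\,\frac{t-\zeta b}{2b},
\]
and the slack is at least $\epsilon t/b+\mu\zeta/4$. By Lemma~\ref{lem:rate}(d), each term \eqref{eq:edf} has exponent at least
\[
c_V\min\{y_1/4,\ \epsilon\mu\zeta/b\}=\Omega(\epsilon).
\]
The slack grows linearly in $t$. So the Chernoff bound with a small fixed $\theta$ makes the sum of \eqref{eq:edf} over all large $t$ negligible, uniformly in $\tau$. Summing the remaining terms proves the claim.\hfill\IEEEQED

\end{document}
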